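# The Energy-Risk Tradeoff for Distributed Classification by Charging Each Error Its Squared Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider binary classification of Gaussian data with known parameters and a common covariance, quantized by energy-constrained sensors. Mahzoon, Li, Li, and Grover bounded the error-probability at each time in terms of the mean-squared distortion of the decision variable at that time. We derive their bound from one observation: every misclassification incurs a squared error at least as large as the squared positive part of the margin. The proof needs no splitting of the error event and no tail bound on the quantization error. It is a direct instance of weak duality for worst-case probabilities, and it also gives a strictly smaller bound at every value of the free parameter. Separately, we show by example that the two distortion-energy lemmas accompanying the original theorem fail as stated. We prove an asymptotic replacement, which uses shared random codebooks and contains an additional correlation term.**

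***Index Terms*—Energy-risk tradeoff, classification margin, distributed sensing, quantization, spherical codes.**

## I. Introduction

When sensors share an energy budget, a fusion center must classify their data from coarse descriptions. How much accuracy is lost? For two Gaussian classes, Mahzoon, Li, Li, and Grover [1, Theorem 1] answer with an inequality that converts distortion of the linear decision variable into classification risk. This inequality supports their strategy of allocating energy to minimize that distortion.

Their proof fixes a class, splits the error event according to whether the quantization error exceeds a threshold, and enlarges each of the two pieces. It repeats this for the other class, recombines the classes, and applies Markov's inequality to the excess-distortion event. We instead lower bound the distortion that the misclassified points must contribute. In the model of [1], with known and fixed parameters, we provide the following:

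(i) A short proof of the energy-risk theorem, for every blocklength and both energy models, with the same constants (Theorem 1). The proof uses no auxiliary lemma and no result from elsewhere.

(ii) A supplement on the distortion that can be substituted into the theorem. The values given in [1, Lemmas 1 and 2] are not always achievable (Section IV). With shared random codebooks, they become asymptotically achievable after a correlation term is added (Lemma 1).

Part (i) does not depend on (ii).

Our arguments are connected with work in quantization and robust optimization. The event-splitting argument is standard, and appears recently in the analysis of quantized vector search by Xiao and Cao [2, Theorem 1]. The idea we use in its place comes from distributionally robust optimization. Blanchet and Murthy [3, Sec. 2.4] express the largest probability of a closed set $A$, under an expected transport cost of at most $\delta$, as
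$$\inf_{\lambda}\left\{\lambda\delta+\mathbb E\big[(1-\lambda c(X,A))_+\big]\right\},$$
where $c(x,A)$ is the cost of moving $x$ into $A$ and $\lambda\ge0$. Ho-Nguyen and Wright [4] apply this formula to misclassification. Our proof is the easy direction of this duality, written out for a squared cost. We claim no novelty for that principle, only for its use to shorten and tighten the argument of [1].

The code in (ii) is the random spherical code studied by Sakrison [5] and, for non-Gaussian sources, by Lapidoth [6]. Kipnis and Reeves [7] show that its rescaled output behaves like the input plus independent noise. Independent random rotations are also a known way to decorrelate the errors of separate encoders (see the account by Erez [8]).

Section II sets up the problem. Section III-A proves the theorem, and Section III-B states the distortion bound, which is proved in the Appendix. Section IV gives the counterexample, and Section V concludes.

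## II. Notation and Problem Statement

At times $t=1,\ldots,n$, the $M$ sensors observe the coordinates of $\mathbf X^{(t)}\in\mathbb R^M$. The class $C_t$ equals $j\in\{1,2\}$ with probability $p_j>0$, and the pairs $(C_t,\mathbf X^{(t)})$ are iid. Put $Y_t=-1$ for class 1 and $Y_t=1$ for class 2. Given the class, $\mathbf X^{(t)}\sim\mathcal N(Y_t\boldsymbol\mu,\Sigma)$, where $\boldsymbol\mu\neq\mathbf 0$ and $\Sigma$ is positive definite, but not necessarily diagonal. Define
$$\mathbf w=2\Sigma^{-1}\boldsymbol\mu,\qquad \nu=\ln\frac{p_1}{p_2},\qquad \mu_w=\mathbf w^T\boldsymbol\mu,\qquad \sigma^2=\mathbf w^T\Sigma\mathbf w .$$
We write $x_+=\max\{x,0\}$, and $Q(x)$ for the probability that a standard Gaussian variable exceeds $x$.

### A. Energy Consumption Models

Sensor $i$ encodes its block $X_i^n$ of $n$ observations into one of at most $2^{nR_i}$ indices, which is received without noise. This costs energy $E_i=R_i$ in the *Linear Model* and $E_i=2^{R_i}$ in the *Exponential Model*. The rates must satisfy $\sum_iE_i\le E_{total}$.

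### B. Classification From Quantized Data

The fusion center forms reconstructions $\widehat{\mathbf X}^{(t)}$. It declares $\widehat C_t=1$ if $\mathbf w^T\widehat{\mathbf X}^{(t)}<\nu$ and $\widehat C_t=2$ if $\mathbf w^T\widehat{\mathbf X}^{(t)}>\nu$, breaking ties arbitrarily. The risk and the distortion at time $t$ are
$$P_e^{(t)}=\Pr(\widehat C_t\ne C_t),\qquad D^{(t)}=\mathbb E\big[(\mathbf w^T\mathbf X^{(t)}-\mathbf w^T\widehat{\mathbf X}^{(t)})^2\big].$$
Both are averaged over any randomness in the scheme.

*Definition 1 (Equidistortion):* A scheme is an equidistortion scheme if $D^{(t)}$ does not depend on $t$. If its average distortion is at most $\overline D_n(E_{total})$, it therefore satisfies
$$D^{(t)}\le\overline D_n(E_{total})\quad\text{for all }t. \tag{1}$$

Condition (1) is exactly the form in which the hypothesis is used in [1, Eq. (10)].¹

> ¹ In [1], equidistortion is worded sensor by sensor, but it must be understood to cover the decision variable. To see why, take $p_1=p_2$, two sensors with $w_1=w_2$, and fine scalar quantizers with zero-mean errors. Add $(c,c)$ to the reconstruction at $t=1$, and $(c,-c)$ at all later times. Each sensor's distortion is constant in time, and the offsets add only $4w_1^2c^2/n$ to the average of $D^{(t)}$. For large $c$ and much larger $n$, this average is near zero while $P_e^{(1)}$ is near $1/2$.

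## III. Energy-Risk Tradeoffs for Classification

### A. From Distortion to Risk

**Theorem 1 (Energy-risk tradeoff [1]):** In the setting of Section II, every scheme satisfying (1) obeys, for every $t$ and every $\xi>0$,
$$P_e^{(t)}\le p_1Q\!\left(\frac{\mu_w+\nu-\xi}{\sigma}\right)+p_2Q\!\left(\frac{\mu_w-\nu-\xi}{\sigma}\right)+\frac{\overline D_n(E_{total})}{\xi^2}. \tag{2}$$
The right-hand side may therefore be minimized over $\xi>0$.

*Proof:* Let $Z=Y_t(\mathbf w^T\mathbf X^{(t)}-\nu)$ be the margin, and let $I$ be the indicator of an error. An error requires $Y_t(\mathbf w^T\widehat{\mathbf X}^{(t)}-\nu)\le0$, and hence $|\mathbf w^T\mathbf X^{(t)}-\mathbf w^T\widehat{\mathbf X}^{(t)}|\ge Z_+$. Thus $D^{(t)}\ge\mathbb E[IZ_+^2]$, and
$$P_e^{(t)}-\frac{D^{(t)}}{\xi^2}\;\le\;\mathbb E\!\left[I\left(1-\frac{Z_+^2}{\xi^2}\right)\right]\;\le\;\Pr(Z<\xi), \tag{3}$$
because the integrand is at most 1, and is at most 0 when $Z\ge\xi$. Since $Z\sim p_1\mathcal N(\mu_w+\nu,\sigma^2)+p_2\mathcal N(\mu_w-\nu,\sigma^2)$, the last probability is the sum of the two $Q$-terms in (2). Now apply (1). ∎

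*Remark 1:* The integrand in (3) is also at most $(1-Z_+^2/\xi^2)_+$. With $G(\xi)=\mathbb E[Z^2\mathbf 1\{0<Z<\xi\}]$, this gives
$$P_e^{(t)}\le\Pr(Z<\xi)+\frac{\overline D_n(E_{total})-G(\xi)}{\xi^2}. \tag{4}$$
Since $G(\xi)>0$, this is strictly smaller than (2) at each $\xi$. The function $G$ increases continuously from 0 to $\mathbb E[Z_+^2]$. If $\overline D_n(E_{total})$ lies strictly between these values, we can choose $\xi$ so that the last term in (4) vanishes.

*Remark 2:* Inequality (3) does not use equidistortion. Averaging it over $t$ shows that (2) holds for every scheme when the risk and the distortion are both replaced by their time averages.

*Remark 3:* As $\overline D_n\to0$, the choice $\xi=\overline D_n^{1/3}$ makes (2) converge to the unquantized risk $\Pr(Z<0)$. The choice $\xi=\overline D_n^{1/2}$ in [1, Remark 1] should be replaced by this one, since it leaves the last term equal to 1.

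### B. From Energy to Distortion

Theorem 1 accepts any achievable distortion. To supply one, let
$$K=\mathbb E[\mathbf X\mathbf X^T]=\Sigma+\boldsymbol\mu\boldsymbol\mu^T,\qquad \Lambda_i^2=w_i^2K_{ii}.$$

**Lemma 1 (Linear and Exponential Models):** Fix rates $R_i\ge0$ that meet the energy constraint, and put $\delta_i=2^{-2R_i}$. Suppose each sensor may share a random codebook with the fusion center. Then there are equidistortion schemes whose distortions satisfy
$$\limsup_{n\to\infty}\overline D_n(E_{total})\le\sum_{i}\Lambda_i^2\delta_i+\sum_{i\ne j}w_iw_jK_{ij}\delta_i\delta_j. \tag{5}$$

*Proof overview:* Each sensor quantizes the direction of its block using an independent spherical codebook. After rescaling, its error is $\delta_iX_i^n$ plus a conditionally centered noise and an asymptotically negligible term. The noises are uncorrelated across sensors, while the terms $\delta_iX_i^n$ produce the second sum. The Appendix gives the full proof.

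At the rate allocations of [1, Lemmas 1 and 2], the first sum in (5) is the distortion asserted there. We next show that this sum alone need not be achievable by any scheme.

## IV. A Numerical Counterexample to the Distortion-Energy Bounds of [1]

Take $M=100$, $p_1=p_2=1/2$, identity covariance, and $\mu_i=1$ for all $i$. Then
$$w_i=2,\qquad \Lambda_i^2=8,\qquad \nu=0,\qquad \mu_w=200,\qquad \sigma=20.$$
Let $E_{total}=1/2$ in the Linear Model, or $E_{total}=100\cdot2^{1/200}$ in the Exponential Model. In either case, [1] assigns rate $1/200$ to every sensor and asserts an asymptotic distortion below 800.

Every feasible allocation has $\sum_iR_i\le1/2$. In the Exponential Model, this follows from the inequality of arithmetic and geometric means. Given any shared randomness, which is independent of the data, the fusion center thus receives at most $n/2$ bits about $n$ independent fair labels. Let $\overline P_e$ be the time-averaged risk, and let $h$ be the binary entropy function. Fano's inequality and the concavity of $h$ give
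$$\frac n2\le H(C^n\mid\widehat C^n)\le\sum_{t=1}^nh(P_e^{(t)})\le n\,h(\overline P_e).$$
Since $h(0.1)<0.47$, we have $\overline P_e>0.1$. Remark 2 with $\xi=100$ now gives
$$\frac1n\sum_{t=1}^nD^{(t)}\ge10^4\big(0.1-Q(5)\big)>999$$
for every scheme and every $n$. This contradicts both distortion-energy lemmas of [1].

## V. Discussions and Conclusions

The proof in [1] is already elementary, and both proofs rest on the fact that an error must cross the margin. The simplification is that (3) compares errors with distortion directly. The excess-distortion event, its class-by-class treatment, and the separate Markov step all disappear. Keeping the actual margin in this comparison also gives the improvement (4).

Gaussianity enters Theorem 1 only in evaluating $\Pr(Z<\xi)$, so (3) applies to any thresholded decision variable. We do not claim that (5) is optimal, and we leave open the exact distortion-energy function for these correlated sources.

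## Appendix: Proof of Lemma 1

Write $X_i^n/\sqrt n=r_i\mathbf u_i$, where $r_i\ge0$ and $\|\mathbf u_i\|=1$. A sensor with $R_i=0$ is reconstructed as zero. Every other sensor has its own codebook of $N_i=\lfloor2^{nR_i}\rfloor$ uniformly distributed unit vectors in $\mathbb R^n$, all independent of each other and of the data. It sends the index of the codeword $\mathbf v_i$ closest to $\mathbf u_i$. By orthogonal invariance,
$$\mathbb E[\mathbf v_i\mid\text{data}]=a_i\mathbf u_i,$$
where $a_i$ depends only on $n$ and $R_i$.

We first bound $a_i$. Fix $\theta\in(0,\pi/2)$ with $\sin\theta>2^{-R_i}$, and let $\kappa_m$ be the volume of the unit ball in $\mathbb R^m$. The cap of angular radius $\theta$ around $\mathbf u_i$ projects onto an $(n-1)$-dimensional ball of radius $\sin\theta$. Its area is therefore at least $\kappa_{n-1}\sin^{n-1}\theta$. The whole sphere has area $n\kappa_n\le2n\kappa_{n-1}$, since the unit ball lies in a cylinder of height 2. Hence all codewords miss the cap with probability at most
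$$\epsilon_n=\exp\!\left(-\frac{N_i\sin^{n-1}\theta}{2n}\right)\to0.$$
Thus $a_i\ge(1-\epsilon_n)\cos\theta-\epsilon_n$. Letting $n\to\infty$ and then $\sin\theta\downarrow2^{-R_i}$ gives
$$\liminf_{n\to\infty}a_i\ge\sqrt{1-\delta_i}>0. \tag{6}$$

For large $n$, use the reconstruction $\widehat X_i^n=(1-\delta_i)\sqrt{nK_{ii}}\,\mathbf v_i/a_i$. Then
$$\frac{X_i^n-\widehat X_i^n}{\sqrt n}=\delta_i\frac{X_i^n}{\sqrt n}+\mathbf f_i+\mathbf g_i, \tag{7}$$
where
$$\mathbf f_i=(1-\delta_i)\big(r_i-\sqrt{K_{ii}}\big)\mathbf u_i,\qquad \mathbf g_i=(1-\delta_i)\sqrt{K_{ii}}\left(\mathbf u_i-\frac{\mathbf v_i}{a_i}\right).$$
For $R_i=0$, (7) holds with $\mathbf f_i=\mathbf g_i=\mathbf 0$.

Since $r_i^2$ is an average of $n$ iid variables with mean $K_{ii}$,
$$\mathbb E\|\mathbf f_i\|^2\le\frac{\mathbb E[(r_i^2-K_{ii})^2]}{K_{ii}}=\frac{\mathrm{Var}\big[(X_i^{(1)})^2\big]}{nK_{ii}}\to0.$$
For $R_i>0$, we have $\mathbb E\|\mathbf u_i-\mathbf v_i/a_i\|^2=a_i^{-2}-1$. By (6), every sensor therefore satisfies
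$$\limsup_{n\to\infty}\mathbb E\|\mathbf g_i\|^2\le K_{ii}\delta_i(1-\delta_i).$$

Given the data, the $\mathbf g_i$ are independent and have mean zero. It follows from (7) that
$$\frac1n\sum_{t=1}^nD^{(t)}=\mathbb E\Big\|\sum_iw_i\Big(\delta_i\frac{X_i^n}{\sqrt n}+\mathbf f_i\Big)\Big\|^2+\sum_iw_i^2\,\mathbb E\|\mathbf g_i\|^2.$$
The limit superior of the right-hand side is at most
$$\sum_{i,j}w_iw_jK_{ij}\delta_i\delta_j+\sum_i\Lambda_i^2\delta_i(1-\delta_i),$$
which equals the right-hand side of (5).

Finally, ties between codewords have probability zero. The joint law of the data and the reconstructions is therefore invariant under permutations of time, so $D^{(t)}$ does not depend on $t$. ∎

## References

[1] M. Mahzoon, C. Li, X. Li, and P. Grover, "Energy-constrained distributed learning and classification by exploiting relative relevance of sensors' data," *IEEE J. Sel. Areas Commun.*, 2016, doi:10.1109/JSAC.2016.2545381.

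[2] W. Xiao and X. Cao, "When does low-bit quantization preserve the decisions of vector search?," arXiv:2609.09854, 2026.

[3] J. Blanchet and K. Murthy, "Quantifying distributional model risk via optimal transport," *Math. Oper. Res.*, vol. 44, no. 2, 2019; arXiv:1604.01446.

[4] N. Ho-Nguyen and S. J. Wright, "Adversarial classification via distributional robustness with Wasserstein ambiguity," arXiv:2005.13815, 2020.

[5] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

[6] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[7] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243, 2020.

[8] U. Erez, "A note on scaling in randomly rotated quantization and its connection to the CDEF +1 Pythagorean relation," arXiv:2609.08759, 2026.
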